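\documentclass[11pt,leqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\mathrm{e}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rea}{\mathbb{R}}
\newcommand{\uno}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{Sharp bounds for the prior on the number of clusters\\
in normalized completely random measure mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Normalized completely random measures are usually chosen through the prior they induce on the number $K_n$ of clusters among $n$ observations. This paper determines how informative that prior can be. If $\rho$ is the L\'evy intensity and $s\rho(s)$ is log-convex, we prove that, for every $n$, $K_n$ is larger in convex order than under the Dirichlet process with the same expected number of clusters. Equality of the variances at a single $n\ge3$ characterizes the Dirichlet process. The result covers the normalized generalized gamma and Bessel random measures, and extends to Pitman--Yor processes and to arbitrary hyperpriors.

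For general intensities the Dirichlet process is not extremal, but there is a universal bound. When $1\ll k\ll n$, the possible limit laws of $(K_n-k)/\sqrt k$ are exactly those with a Gaussian factor of variance $2\sqrt3-3$. If $s\rho(s)$ is non-increasing the constant becomes $1$, and a Dirichlet process with random mass asymptotically reproduces the whole law of $K_n$.

\vskip6pt
\noindent{\bf Keywords}: Bayesian nonparametric mixture models \textbullet~normalized completely random measure \textbullet~number of clusters \textbullet~prior elicitation \textbullet~convex order
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Bayesian nonparametric mixture, the discrete mixing measure groups $n$ observations into a random number $K_n$ of clusters. This is often the only feature of the mixing measure on which the statistician has an opinion, so hyperparameters are commonly fixed by inspecting the prior law of $K_n$. In the Dirichlet process mixture of \cite{Lo84} there is one parameter to tune: once the mean of $K_n$ is chosen, so is its spread.

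This rigidity is a principal motivation for the normalized completely random measures (NormCRMs) of \cite{RLP03}, where a whole L\'evy intensity $\rho$ can be chosen. \cite{LMP05,LMP07} proposed the normalized inverse Gaussian and normalized generalized gamma (NGG) processes, and displayed the flatter priors on $K_n$ that they produce. \citet[Section 2.2]{Barrios13} describe the Dirichlet process as the member of the NGG family with the most peaked law of $K_n$; see also \cite{FavaroTeh13} and \cite{DeBlasi15}. More recently, \cite{ABG15} gave a sampler for an arbitrary $\rho$, based on discarding the jumps below a threshold $\varepsilon$, and introduced the normalized Bessel random measure. This process does not have the power law growth of $K_n$ which usually explains the flatness of NGG priors. Nevertheless, their simulations show that, at a fixed mean, $K_n$ again has heavier tails than in the Dirichlet case.

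Once every $\rho$ is available for computation, their observation raises two questions. Does moving away from the Dirichlet process always flatten the prior on $K_n$? If not, how precise an opinion on $K_n$ can a NormCRM express?

We are not aware of earlier general results on either question. For the Dirichlet process with a random mass, the variance of $K_n$ is at least that under a fixed mass with the same mean \citep{Lee26}; this is an instance of the theorem of \cite{Shaked80} on mixtures of exponential families. \cite{Zito23} obtain a negative binomial limit for a particular hyperprior. Central limit theorems for $K_n$ are known for fixed weights \citep{Karlin67} and for specific priors \citep[see][and references therein]{Wang26}, but they do not compare priors calibrated at a given sample size.

In this work we answer both questions. The answers depend on the shape of $\ell(s)=s\rho(s)$.
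\begin{enumerate}
\item If $\ell$ is log-convex, as in all the examples above, the Dirichlet process is the unique most informative prior on $K_n$ at a given mean. The comparison is in convex order and holds at every sample size (Theorem~\ref{th:cx}).
\item If $\ell$ is arbitrary, the asymptotic variance of $K_n$ can be reduced to $2\sqrt3-3\approx0.464$ times that of the Dirichlet process, and no further. We find all possible limit laws, allowing for hyperpriors and $\varepsilon$-truncation (Theorem~\ref{th:conv}). The bound also applies, whatever the data, to the posterior prediction of the number of new species.
\item If $\ell$ is non-increasing, no reduction is possible. In fact, as soon as $K_n/n\to0$, the law of $K_n$ is asymptotically that of a Dirichlet process with a prior on its mass (Theorem~\ref{th:emul}), which is the type of model used by \cite{EW95}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:cx} proves the finite sample comparison. Section~\ref{sec:clt} gives a conditional central limit theorem valid for every intensity, from which the two asymptotic results are derived in Sections~\ref{sec:conv} and~\ref{sec:emul}. Section~\ref{sec:bessel} treats the normalized Bessel random measure, and Section~\ref{sec:last} closes with a discussion.

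\section{Preliminaries on normalized completely random measures}
\label{sec:prelim}

Let $J_1>J_2>\cdots$ be the points of a Poisson process on $\Rea^+$ with intensity $\rho$, where
\begin{equation}
\label{eq:reg}
\int_0^{\infty}\min\{1,s\}\rho(s)ds<\infty\qquad\text{and}\qquad\int_0^\infty\rho(s)ds=\infty .
\end{equation}
The mass parameter is absorbed into $\rho$. The NormCRM with intensity $\rho$ is $P=\sum_j (J_j/T)\delta_{\tau_j}$, where $T=\sum_jJ_j$ and the $\tau_j$ are iid from a non-atomic $P_0$, independently of the jumps. By a \emph{mixture} of priors we mean that their parameters, here $\rho$, are given an arbitrary hyperprior.

Ties in a sample of size $n$ from $P$ define an exchangeable partition of $\{1,\dots,n\}$ with $K_n$ blocks. We write
\[
\xi_{i+1}=K_{i+1}-K_i,\qquad p_i=\Prob(\xi_{i+1}=1),\qquad i\ge1 .
\]
For $u>0$ and $j\ge1$ put
\[
\psi(u)=\int_0^\infty(1-\e^{-us})\rho(s)ds,\qquad g_j(u)=\int_0^\infty s^j\e^{-us}\rho(s)ds,
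\]
so that $g_j'=-g_{j+1}$. Let $U_n=\Gamma_n/T$, with $\Gamma_n\sim gamma(n,1)$ independent of $P$ and of the sample. The joint law of $U_n$ and the partition, at a partition with block sizes $n_1,\dots,n_k$, is \citep{JLP09}
\begin{equation}
\label{eq:joint}
\frac{u^{n-1}}{\Gamma(n)}\,\e^{-\psi(u)}\prod_{j=1}^kg_{n_j}(u)\,du .
\end{equation}

Set $\ell(s)=s\rho(s)$. We call the NormCRM \emph{log-convex} if $\ell$ is positive and $\log\ell$ is convex on $\Rea^+$, and \emph{monotone} if $\ell$ is non-increasing. The second condition means that $T$ is self-decomposable. By \eqref{eq:reg}, $\liminf_{s\to\infty}\ell(s)=0$, so a log-convex $\ell$ is strictly decreasing. The NGG process, with $\ell(s)\propto s^{-\sigma}\e^{-\omega s}$, is log-convex, and so are its stable and inverse Gaussian cases. More generally, every normalized generalized gamma convolution is log-convex, since its $\ell$ is a mixture of exponentials \citep{Bondesson92}.

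The Dirichlet process with mass $\kappa$ has $\ell(s)=\kappa\e^{-\omega s}$, for any $\omega>0$. Let $D_{n,\kappa}$ denote its number of clusters. Then $D_{n,\kappa}-1$ is a sum of independent Bernoulli variables with means $q_i=\kappa/(\kappa+i)$, $1\le i<n$, and
\begin{equation}
\label{eq:antoniak}
\Prob(D_{n,\kappa}=k)=|s(n,k)|\,\kappa^k/(\kappa)_n ,
\end{equation}
where $s(n,k)$ is a Stirling number of the first kind and $(\kappa)_n$ is the rising factorial \citep[Chapter 3]{Pitman06}. Each mean in $(1,n)$ corresponds to exactly one $\kappa$. If $n\to\infty$ and $\kappa$ varies with $n$, then
\begin{equation}
\label{eq:qsq}
\frac1n\sum_{i<n}q_i\to0\quad\Longrightarrow\quad\sum_{i<n}q_i^2\Big/\sum_{i<n}q_i\to0 .
\end{equation}
Indeed, the hypothesis forces $\kappa/n\to0$, while $\sum q_i^2\le\kappa$ and $\sum q_i\ge\kappa\log\{(\kappa+n)/(\kappa+1)\}$.

\section{Extremality of the Dirichlet process}
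\label{sec:cx}

The Dirichlet process is characterized by the independence of the indicators $\xi_i$ \citep{Nacu06}. We show that a log-convex NormCRM departs from it in two ways. New clusters make further new clusters more likely, and the probabilities $p_i$ decay more slowly. Both effects increase the dispersion of $K_n$.

Call a symmetric function of the block sizes \emph{increasing} if it does not decrease when a block is split in two. Examples are the number of blocks and the number of singletons.

\begin{proposition}
\label{prop:fkg}
Consider a log-convex NormCRM, and let $F$ be an increasing function of the partition of $\{1,\dots,n\}$. Then $u\mapsto\E(F|U_n=u)$ is non-decreasing, and $\Cov(F,\xi_{n+1})\ge0$.
\end{proposition}

\begin{proof}
Fix $u>0$, and put $m_j=g_j(u)/(j-1)!$ and $r_j=m_{j+1}/m_j$. We first show that
\begin{equation}
\label{eq:r}
\frac{g_{j+1}(u)}{g_j(u)}=j\,r_j,\qquad r_1\le r_2\le\cdots .
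\end{equation}
The identity holds by definition. For the inequalities, let $G(s)=\ell(s)\e^{-us}$ and
\[
G_j(t)=\int_{(\Rea^+)^j}G(t+s_1+\dots+s_j)\,ds_1\cdots ds_j,\qquad t\ge0 ,
\]
so that $G_j(0)=m_j$. By H\"older's inequality $G_j$ is log-convex, whence $G_j(s)G_j(t)\le G_j(0)G_j(s+t)$. Integrating over $s,t>0$ gives $m_{j+1}^2\le m_jm_{j+2}$, as required.

Let $N_1,\dots,N_k$ be the block sizes in order of appearance. As in the Feller coupling \citep{ABT03}, encode them by the set
\[
S=\{N_j+\dots+N_k:\ 2\le j\le k\}\subset\{1,\dots,n-1\}.
\]
The sizes are the gaps between consecutive points of $S\cup\{0,n\}$, and $N_1=n-\max(S\cup\{0\})$. The number of partitions with given ordered sizes is
\[
\prod_{j=1}^k\binom{N_j+\dots+N_k-1}{N_j-1}=\frac{(n-1)!}{\prod_j(N_j-1)!\ \prod_{i\in S}i}.
\]
Hence, by \eqref{eq:joint}, the law of $S$ given $U_n=u$ is proportional to
\[
W(S)=\prod_{i\in S}\frac1i\ \prod_{j=1}^km_{N_j}.
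\]
If $i\notin S$ splits a gap into parts of lengths $a$ and $b$, then
\[
\frac{W(S\cup\{i\})}{W(S)}=\frac{m_am_b}{i\,m_{a+b}} .
\]
By \eqref{eq:r} this ratio is non-increasing in $a$ and in $b$, so it is non-decreasing in $S$. Adding the points of $S'\setminus S$ one at a time, we get $W(S\cup S')W(S\cap S')\ge W(S)W(S')$ for all $S,S'$. Under this condition, any two non-decreasing functions of $S$ have non-negative covariance \citep{FKG71}. The same mechanism gives association of renewal processes with log-convex gaps \citep{BW86}.

Now differentiate the conditional law with respect to $u$. By \eqref{eq:r}, the logarithmic derivative of $\prod_jg_{N_j}(u)$ is $-\sum_jN_jr_{N_j}$, so that
\[
\frac{d}{du}\E(F|U_n=u)=-\Cov\Big(F,\sum_jN_jr_{N_j}\,\Big|\,U_n=u\Big)=-n\Cov(F,r_{N_1}|U_n=u).
\]
The second equality holds because, given the unordered sizes, $N_1$ is a size-biased pick among them. As functions of $S$, $F$ is non-decreasing and $r_{N_1}$ is non-increasing. The derivative is therefore non-negative.

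Finally, let
\[
h(u)=ug_1(u)=\int_0^\infty\ell(t/u)\e^{-t}dt ,
\]
which is strictly increasing. Adding the singleton $\{n+1\}$ to a partition multiplies \eqref{eq:joint} by $h(u)/n$. Thus $\E(F\xi_{n+1})=\E(Fh(U_n))/n$, and the same holds with $1$ in place of $F$. It follows that
\begin{equation}
\label{eq:cov}
\Cov(F,\xi_{n+1})=\frac1n\Cov\big(\E(F|U_n),\,h(U_n)\big)\ge0,
\end{equation}
since both arguments are non-decreasing functions of $U_n$.
\end{proof}

The number $\kappa_i=ip_i/(1-p_i)$ is the mass of the Dirichlet process for which $q_i=p_i$.

\begin{proposition}
\label{prop:mass}
For a log-convex NormCRM, $\kappa_1\le\kappa_2\le\cdots$.
\end{proposition}

\begin{proof}
The inequality $\kappa_i\le\kappa_{i+1}$ can be rewritten as
\begin{equation}
\label{eq:mass}
i(p_i-p_{i+1})\le(1-p_i)p_{i+1}.
\end{equation}
By exchangeability, $p_i$ and $p_{i+1}$ are the probabilities that observation $i+1$ is a singleton among the first $i+1$ and the first $i+2$ observations, respectively. So $p_i-p_{i+1}$ is the probability that $\{i+1,i+2\}$ is a block of the partition of $\{1,\dots,i+2\}$.

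Fix a partition of $\{1,\dots,i\}$ with sizes $n_1,\dots,n_k$, and apply \eqref{eq:joint} with $n=i+2$. Adding the block $\{i+1,i+2\}$ multiplies $\prod_jg_{n_j}$ by $g_2$. Adding $i+1$ to any existing block, and $i+2$ as a singleton, multiplies it in total by
\[
g_1\sum_jn_jr_{n_j}\ge i\,g_1r_1=i\,g_2 .
\]
Integrating over $u$ and summing over partitions gives
\[
i(p_i-p_{i+1})\le\Prob(\xi_{i+1}=0,\ \xi_{i+2}=1).
\]
Let $M$ be the number of singletons among the first $i+1$ observations. Exchangeability and Proposition~\ref{prop:fkg} give $\Cov(\xi_{i+1},\xi_{i+2})=\Cov(M,\xi_{i+2})/(i+1)\ge0$. The last probability is thus at most $(1-p_i)p_{i+1}$, which proves \eqref{eq:mass}.
\end{proof}

\begin{theorem}
\label{th:cx}
Let the prior be a log-convex NormCRM, a Pitman--Yor process with parameters $0\le\sigma<1$ and $\vartheta>-\sigma$, or any mixture of these. Let $n\ge2$, and choose $\kappa$ so that $\E(D_{n,\kappa})=\E(K_n)$. Then
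\begin{equation}
\label{eq:cx}
\E\,\varphi(K_n)\ \ge\ \E\,\varphi(D_{n,\kappa})\qquad\text{for every convex }\varphi:\Rea\to\Rea .
\end{equation}
If $n\ge3$, then $\Var(K_n)>\Var(D_{n,\kappa})$ unless the prior is the Dirichlet process with mass $\kappa$.
\end{theorem}

\begin{proof}
\emph{A log-convex NormCRM.} Let $B_i$ be Bernoulli variables with means $p_i$, independent of each other and of the sample. If $\varphi$ is convex, then $\Delta\varphi(k)=\varphi(k+1)-\varphi(k)$ is non-decreasing, and Proposition~\ref{prop:fkg} gives
\[
\E\varphi(K_{i+1})=\E\varphi(K_i)+\E\{\Delta\varphi(K_i)\,\xi_{i+1}\}\ge\E\varphi(K_i+B_i).
\]
The function $k\mapsto\E\varphi(k+B_i)$ is again convex, so we may iterate, as in \cite{DDR01}:
\[
\E\varphi(K_n)\ge H(p_1,\dots,p_{n-1}):=\E\varphi(1+B_1+\dots+B_{n-1}).
\]
The function $H$ is symmetric. When $p_i+p_j$ and the other arguments are fixed, it is affine in $p_ip_j$, and its slope is an expectation of $\Delta^2\varphi\ge0$. Hence $H$ is Schur-concave, a fact going back to \cite{Hoeffding56}.

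The difference $q_i-p_i$ has the sign of $\kappa-\kappa_i$. By Proposition~\ref{prop:mass} it changes sign at most once, from positive to negative. Its sum over $i<n$ is zero, so its partial sums are non-negative. As both sequences are non-increasing, $(q_i)$ majorizes $(p_i)$. Therefore $H(p_1,\dots,p_{n-1})\ge H(q_1,\dots,q_{n-1})=\E\varphi(D_{n,\kappa})$.

In particular $\sum_{i<n} p_i(1-p_i)\ge\Var(D_{n,\kappa})$, and
\[
\Var(K_n)=\sum_{i<n}p_i(1-p_i)+2\sum_{i<n}\Cov(K_i,\xi_{i+1}).
\]
Equality of the variances at some $n\ge3$ thus forces $\Cov(K_2,\xi_3)=0$. By \eqref{eq:cov}, $\E(K_2|U_2=u)=1+g_1^2/(g_1^2+g_2)$ is then constant in $u$. So $(1/g_1)'=g_2/g_1^2$ is a positive constant. Since $g_1$ is the Laplace transform of $\ell$, the function $\ell$ is exponential and the prior is a Dirichlet process.

\emph{A Pitman--Yor process.} Here $\Prob(\xi_{i+1}=1|K_i)=(\vartheta+\sigma K_i)/(\vartheta+i)$ and $p_i=(\vartheta+\sigma)_i/(\vartheta+1)_i$ \citep[Chapter 3]{Pitman06}. The first formula gives $\Cov(\Delta\varphi(K_i),\xi_{i+1})\ge0$, and $\Cov(K_2,\xi_3)>0$ if $\sigma>0$. Together the two formulas give
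\[
\frac{i(p_i-p_{i+1})}{p_{i+1}}=\frac{i(1-\sigma)}{\vartheta+\sigma+i}\le\frac{i-\sigma\E(K_i)}{\vartheta+i}=1-p_i ,
\]
which is \eqref{eq:mass}. The previous argument then applies.

\emph{Mixtures.} Conditioning on the hyperparameters, we get $\E\varphi(K_n)\ge\E\varphi(D_{n,\tilde\kappa})$ for a random mass $\tilde\kappa$ with $\E(D_{n,\tilde\kappa})=\E(K_n)$. We conclude by the two crossings argument of \cite{Shaked80}. By \eqref{eq:antoniak}, the ratio $z(k)=\Prob(D_{n,\tilde\kappa}=k)/\Prob(D_{n,\kappa}=k)$ is a mixture of geometric sequences, hence convex on $\{1,\dots,n\}$. Unless $z\equiv1$, the set $\{z<1\}$ is a non-empty interval $\{a,\dots,b\}$. Let $L$ be the affine function that agrees with $\varphi$ at $a-\frac12$ and $b+\frac12$. Since the means coincide,
\[
\E\varphi(D_{n,\tilde\kappa})-\E\varphi(D_{n,\kappa})=\sum_k\{\varphi(k)-L(k)\}\{z(k)-1\}\Prob(D_{n,\kappa}=k).
\]
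Every term is non-negative, and the sum is positive for $\varphi(k)=k^2$. If $z\equiv1$ and $n\ge3$, then $z(2)^2=z(1)z(3)$, and the equality case of the Cauchy--Schwarz inequality shows that $\tilde\kappa$ is constant. Equality of the variances therefore requires that almost every component be the Dirichlet process with mass $\kappa$.
\end{proof}

Theorem~\ref{th:cx} settles elicitation by two moments in this class. For $n\ge3$ and $\E(K_n)=\mu$, the attainable variances form the interval $[\Var(D_{n,\kappa}),(\mu-1)(n-\mu))$. The right endpoint is the variance of the law supported by $\{1,n\}$, and the whole interval is obtained by mixing three Dirichlet processes, with mass $\kappa$, a very small mass and a very large one. The Appendix shows that log-convexity cannot be replaced by monotonicity in the theorem.

\section{A central limit theorem given the largest jumps}
\label{sec:clt}

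We now drop all assumptions on the shape of $\rho$, and enlarge the model. Add a constant jump $J_0\ge0$ to the Poisson jumps before normalizing, and allow $\int\rho<\infty$ when $J_0>0$. Let $\calA$ be the class of all mixtures over $(\rho,J_0)$ of these priors, and let $\calM$ be the subclass where $\ell$ is non-increasing. The $\varepsilon$-approximation of \cite{ABG15} consists of the jumps above $\varepsilon$ and one independent extra jump. It therefore belongs to $\calA$, whether $\varepsilon$ is fixed or random.

Like those authors, we separate the large jumps from the small ones, but we condition on the former and keep the latter random. Given $(\rho,J_0)$, reveal the $R$ largest Poisson jumps $J_1,\dots,J_R$, setting missing ones to zero. The others form a Poisson process with intensity $\rho$ on $(0,J_R)$, and the conditional mean of the total mass is
\[
\bar T_R=\sum_{i=0}^RJ_i+\int_0^{J_R}s\rho(s)ds\ \ge\ RJ_R .
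\]
Multiplying all jumps by $n/\bar T_R$ does not change $K_n$. We obtain a \emph{configuration of order $R$}, by which we mean numbers $x_0,\dots,x_R\ge0$ and a measure $\nu$ on $(0,n/R]$ such that
\[
\sum_{i=0}^Rx_i+\int x\,\nu(dx)=n .
\]
Its jumps are the $x_i$ and the points of a Poisson process with mean measure $\nu$, and their sum $T$ is required to be positive almost surely. For priors in $\calM$ the configuration is \emph{monotone}: $\nu(dx)=\bar\ell(x)dx/x$, with $\bar\ell$ non-increasing on $\Rea^+$.

Let $w(x)=1-\e^{-x}$, and attach to a configuration the quantities
\begin{gather*}
\Psi(t)=\sum_{i=0}^Rw(tx_i)+\int w(tx)\nu(dx),\qquad\lambda=\Psi(1),\qquad\beta=\Psi'(1),\qquad\gamma=\frac\beta n,\\
V=\int\big\{w(x)(1-\gamma x)^2+\e^{-x}\gamma^2x^2\big\}\nu(dx).
\end{gather*}
Concavity of $w$ and the inequality $x^2\e^{-x}\le2w(x)$ give
\begin{equation}
\label{eq:Psi}
0<\beta\le\lambda\le n,\qquad|\Psi(t)-\lambda|\le|t-1|\lambda,\qquad t^2|\Psi''(t)|\le2\Psi(t).
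\end{equation}
In a monotone configuration $\lambda\ge w(1)\bar\ell(x)\int_1^xdy/y$ for $x>1$, so that
\begin{equation}
\label{eq:log}
\bar\ell(x)\le2\lambda/\log x,\qquad x>1 .
\end{equation}
Throughout, $c_*=2\sqrt3-3$.

\begin{proposition}
\label{prop:clt}
Consider any sequence of configurations with $n\to\infty$ and $R\to\infty$.
\begin{enumerate}
\item If $\lambda\to\infty$, then $K_n/\lambda\to1$ in probability. If $\lambda$ is bounded, then $K_n=O_P(1)$.
\item Suppose that $\lambda/n\to0$ and that $R/\lambda^{2/3}$ is bounded away from $0$ and $\infty$. Then
\[
\frac{K_n-\lambda}{\sqrt V}\stackrel{d}{\to}\calN(0,1),\qquad V=o(\lambda^2),\qquad\liminf\frac V\lambda\ge c_* .
\]
If the configurations are monotone, then $\liminf V/\lambda\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let each jump $x$ emit observations at the times of a Poisson process of rate $x$. Let $K(t)$ count the jumps observed by time $t$; it has mean $\Psi(t)$ and variance at most $\Psi(t)$. We have $K_n=K(U)$, where the time $U$ of the $n$-th observation equals $\Gamma_n/T$. Since $\E(T)=n$ and $\Var(T)=\int x^2\nu(dx)\le n^2/R$,
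\begin{equation}
\label{eq:U}
U-1=-\frac{T-n}n+O_P(n^{-1/2}+R^{-1}),\qquad\frac{T-n}{n}=O_P(R^{-1/2}).
\end{equation}
Hence, for each $\eta\in(0,1)$, $K(1-\eta)\le K_n\le K(1+\eta)$ with probability tending to one. Point 1 follows from \eqref{eq:Psi} and Chebyshev's inequality.

\emph{Bounds on $V$.} Assume the hypotheses of point 2, so that $\lambda\to\infty$, $R=o(\lambda)$ and $\gamma\to0$. First,
\[
V\le\lambda+\gamma^2\int x^2\nu(dx)\le\lambda+\lambda^2/R=o(\lambda^2).
\]
For the lower bound let $a=2-\sqrt3$, so that $c_*=2a-a^2$ and $c_*+2a=1$. Expanding $(1-\gamma x-a)^2\ge0$ gives $(1-\gamma x)^2\ge c_*-2a\gamma x$. Write $w(x)=x\e^{-x}+\{w(x)-x\e^{-x}\}$, where the term in braces lies in $[0,1]$. Use $(1-\gamma x)^2\ge1-2\gamma x$ on the first term and the previous inequality on the second:
\[
w(x)(1-\gamma x)^2\ \ge\ c_*w(x)+2a\,(x\e^{-x}-\gamma x)-2\gamma x^2\e^{-x}.
\]
We integrate this against $\nu$, noting that
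\[
\int w\,d\nu\ge\lambda-R-1,\qquad\int x\e^{-x}d\nu\ge\beta-R-1,\qquad\int\gamma x\,d\nu\le\beta .
\]
The terms in $\beta$ cancel, and $V\ge c_*\lambda-(R+1)-4\gamma\lambda=(c_*-o(1))\lambda$.

In the monotone case use instead $(1-\gamma x)^2\ge1-2\gamma x\,\uno(x<2/\gamma)$. Let $z=(n/\lambda)^{1/2}\to\infty$, so that $\gamma\le z^{-2}$. Splitting the integral at $z$ and using \eqref{eq:log},
\[
2\gamma\int_0^{2/\gamma}xw(x)\nu(dx)\le2\gamma z\lambda+\frac{8\lambda}{\log z}=o(\lambda).
\]
Hence $V\ge(1-o(1))\lambda$.

\emph{Asymptotic normality.} Write $K(t)-\Psi(t)=A(t)+B(t)$, where $A$ and $B$ are the centered counts of the Poisson jumps and of $x_0,\dots,x_R$, respectively. Let $\delta=R^{-1/3}$. By \eqref{eq:U}, $|U-1|\le\delta$ with probability tending to one. The process $A$ is a compensated Poisson process, so Doob's inequality and \eqref{eq:Psi} give
\[
\sup_{|t-1|\le\delta}|A(t)-A(1)|=O_P(\sqrt{\delta\lambda}).
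\]
The expected number of $x_i$ first observed in $[1-\delta,1+\delta]$ is at most $2\delta(R+1)$, and $\Var B(1)\le R+1$. Thus
\[
\sup_{|t-1|\le\delta}|B(t)|=O_P(\delta R+\sqrt R)=O_P(\lambda^{4/9}).
\]
By Taylor's formula, \eqref{eq:Psi} and \eqref{eq:U},
\[
\Psi(U)=\lambda-\gamma(T-n)+O_P(\lambda n^{-1/2}+\lambda R^{-1}).
\]
All these errors are $o_P(\sqrt\lambda)$, and therefore
\[
K_n=\lambda+Y+o_P(\sqrt\lambda),\qquad Y=A(1)-\gamma(T-n).
\]
The variable $Y$ is the compensated sum, over the Poisson jumps $x$, of $I-\gamma x$, where $I$ indicates that the jump is observed by time 1. Its variance is $V$. The summands are bounded in absolute value by $b=1+\lambda/R=o(\sqrt V)$. So, for $j\ge3$, the $j$-th cumulant of $Y/\sqrt V$ is bounded by $(b/\sqrt V)^{j-2}\to0$, and $Y/\sqrt V\stackrel{d}{\to}\calN(0,1)$.
\end{proof}

Since the sequence is arbitrary, the conclusions hold uniformly over any sets of configurations on which the hypotheses hold uniformly.

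\section{The most informative normalized completely random measures}
\label{sec:conv}

Let $k_n$ be a prior guess of the number of clusters, with $k_n\to\infty$ and $k_n/n\to0$, and put
\[
X_n=(K_n-k_n)/\sqrt{k_n}.
\]
The prior may change freely with $n$, as it does whenever it is calibrated on $K_n$. The next result has the form of the convolution theorem of \cite{Hajek70}, although it concerns priors rather than estimators.

\begin{theorem}
\label{th:conv}
A sub-probability measure $Q$ on $\Rea$ is the vague limit of the laws of $X_n$, under some sequence of priors in $\calA$, if and only if
\[
Q=\calN(0,\,2\sqrt3-3)*Q'
\]
for a sub-probability measure $Q'$. The same holds for $\calM$, with $\calN(0,1)$ in place of $\calN(0,2\sqrt3-3)$. Limits along subsequences have the same form. In both cases $Q'=\delta_0$ is attained by NormCRMs with no hyperprior and no extra jump.
\end{theorem}

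\begin{proof}
Write $k=k_n$ and $R=\lceil k^{2/3}\rceil$. Let $c=c_*$ for $\calA$ and $c=1$ for $\calM$; in the latter case only monotone configurations are considered.

\emph{Necessity.} To a configuration of order $R$ attach $y=(\lambda-k)/\sqrt k$ and $v=\max\{V/k,c\}$. We claim that, for each bounded interval $I$,
\begin{equation}
\label{eq:unif}
\Prob(X_n\in I\,|\,\text{configuration})-\calN(y,v)(I)\to0
\end{equation}
uniformly over configurations. It is enough to check this along sequences where $\lambda/k$ has a limit in $[0,\infty]$. If the limit is 1, then \eqref{eq:unif} follows from point 2 of Proposition~\ref{prop:clt}. Otherwise the first term vanishes by point 1. So does the second, because $|y|\to\infty$ and a normal density is at most $1/d$ at distance $d$ from its mean.

Let $Q_n'$ be the average of $\calN(y,v-c)$ over the random configuration produced by the $n$-th prior. By \eqref{eq:unif},
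\[
\Prob(X_n\in I)-\big(\calN(0,c)*Q_n'\big)(I)\to0 .
\]
Along a further subsequence $Q_n'$ converges vaguely to some $Q'$. The function $y\mapsto\calN(y,c)(I)$ is continuous and vanishes at infinity, so $Q=\calN(0,c)*Q'$.

\emph{Sufficiency.} The set of limits is convex, since mixtures are allowed, and it is vaguely closed by a diagonal argument. It is thus enough to obtain $\calN(y,c)$ for every real $y$. In $\calM$, take the Dirichlet process with $\E(K_n)=k+y\sqrt k$, and apply \eqref{eq:qsq} and the central limit theorem for Bernoulli sums.

In $\calA$, let $f=1-1/\sqrt3$. For $L\in[k/2,k]$ put $x_*=(n-fk)/L$ and
\begin{equation}
\label{eq:extremal}
\rho(x)=\frac{fkn}{x}\,\uno\Big(0<x<\frac1n\Big)+L\,\uno\Big(|x-x_*|<\frac12\Big).
\end{equation}
This intensity satisfies \eqref{eq:reg}. For large $n$, the measure $\nu(dx)=\rho(x)dx$ with $x_0=\dots=x_R=0$ is a configuration of order $R$. Since $x_*\to\infty$, we have, uniformly in $L$,
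\[
\lambda=fk+L+o(k),\qquad\beta=fk+o(k).
\]
As $\lambda$ is continuous in $L$ and $1/2<1-f<1$, we can choose $L\sim(1-f)k$ so that $\lambda=k+y\sqrt k$. Then $\gamma x_*\to f/(1-f)$, and
\[
\frac Vk\to f+(1-f)\Big(1-\frac f{1-f}\Big)^2=3(1-f)+\frac1{1-f}-3=2\sqrt3-3 .
\]
Proposition~\ref{prop:clt} gives $X_n\stackrel{d}{\to}\calN(y,c_*)$.
\end{proof}

The intensity \eqref{eq:extremal} shows how the Dirichlet process can be beaten. About 58\% of the clusters come from a Poisson number of nearly equal jumps, and the rest are singletons produced by tiny jumps. When the large jumps are more numerous than expected, normalization lowers the weight of the tiny ones. The resulting loss of singletons cancels most of the excess.

Let $\Phi$ be the standard normal distribution function, and let $c$ be as in the proof above.

\begin{corollary}
\label{cor:window}
For every $t>0$, the supremum of $\Prob(|K_n-k_n|\le t\sqrt{k_n})$ over $\calA$, or over $\calM$, converges to $2\Phi(t/\sqrt c)-1$. Moreover, any sequence of priors in the class with $\E(K_n)=k_n$ has $\liminf\Var(K_n)/k_n\ge c$.
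\end{corollary}

\begin{proof}
Pass to a vaguely convergent subsequence. Its limit has a density and gives $[-t,t]$ at most the mass that $\calN(0,c)$ does, with equality for $Q'=\delta_0$. If $\E(X_n^2)$ is bounded, the limit is a probability measure with second moment at least $c$, and Fatou's lemma applies.
\end{proof}

Thus, asymptotically, a 95\% prior interval around $k$ has half-width at least $1.33\sqrt k$, whatever the intensity, the threshold $\varepsilon$ and the hyperpriors. The bound survives conditioning on data.

\begin{corollary}
\label{cor:post}
For each $n$, take a mixture of NormCRMs and condition on an arbitrary sample from $P$, of any size. Let $K_n^+$ be the number of new distinct values in $n$ further observations. Then
\[
\limsup_{n\to\infty}\Prob\big(|K_n^+-k_n|\le t\sqrt{k_n}\ \big|\ \text{sample}\big)\le2\Phi(t/\sqrt c)-1,
\]
with $c=c_*$ in general, and $c=1$ if the NormCRMs are monotone.
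\end{corollary}

\begin{proof}
Condition also on $\rho$, on the value $u$ of the latent variable in \eqref{eq:joint}, and on the jumps at the observed values. The remaining jumps form a Poisson process with intensity $\e^{-us}\rho(s)$ \citep[Theorem 1]{JLP09}, and this tilting preserves monotonicity. Merging the observed jumps into $J_0$ gives a prior in $\calA$, or in $\calM$, under which $K_n-K_n^+\in\{0,1\}$. Now apply Corollary~\ref{cor:window}.
\end{proof}

\section{Monotone intensities and the Dirichlet process with random mass}
\label{sec:emul}

For monotone NormCRMs the local description in Theorem~\ref{th:conv} has a global counterpart. It needs no prior guess $k_n$, and it includes the common situation where only a few clusters are expected in a large sample.

\begin{theorem}
\label{th:emul}
Consider any sequence of mixtures of monotone NormCRMs under which $K_n/n\to0$ in probability. Then there are positive random variables $\tilde\kappa_n$ such that
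\[
\sup_{k}\big|\Prob(K_n\le k)-\Prob(D_{n,\tilde\kappa_n}\le k)\big|\to0 .
\]
\end{theorem}

\begin{proof}
The total variation distance between a sum of independent Bernoulli variables with means $q_i$ and the Poisson law with the same mean is at most $\sum q_i^2/\sum q_i$ \citep{BH84}. By \eqref{eq:qsq}, it suffices to find random variables $\Lambda\ge0$, with $\Lambda/n\to0$ in probability, such that the Kolmogorov distance between $K_n$ and $1+\Poi(\Lambda)$ vanishes. We build $\Lambda$ conditionally on $\rho$ and on the largest jumps. Here $J_0=0$, and $\lambda_r$ denotes the value of $\lambda$ after $r$ jumps have been revealed.

\emph{Few clusters.} Fix $C$, and consider a monotone configuration of order 1 with $x_0=0$ and $\lambda\le C$. From $x\le(1+x)w(x)$ and \eqref{eq:log},
\[
\int x\,\nu(dx)\le(1+\sqrt n)C+\frac{2Cn}{\log\sqrt n}=o(n).
\]
So $x_1/n\to1$, and $T/n\to1$ and $U\to1$ in probability. Since $\E\{K(1+\eta)-K(1-\eta)\}\le2\eta C$, we get $\Prob(K_n\ne K(1))\to0$. Outside an event of probability $\e^{-x_1}$, $K(1)-1$ equals a Poisson variable with mean $\int w\,d\nu$. These estimates are uniform, so they remain true for some $C=C_n\to\infty$ with $C_n=o(n)$. On $\{\lambda_1\le C_n\}$ we take $\Lambda=\int w\,d\nu$.

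\emph{Many clusters.} On $\Omega_n=\{\lambda_1>C_n\}$, continue to reveal jumps up to
\[
R=\min\{r\ge1:\ r\ge\lambda_r^{2/3}\}.
\]
This stopping time is bounded, since $\lambda_r\le n$. The conditional law of $K_n$ is therefore that of the resulting configuration of order $R$.

The variables $E_r=\int_{J_r}^{J_{r-1}}\rho(s)ds$, $r\ge2$, are iid standard exponential. We have $\bar T_r\le\bar T_{r-1}+J_r\le2\bar T_{r-1}$ and $w(x/2)\ge w(x)/2$, whence
\begin{equation}
\label{eq:step}
\lambda_r\ge(\lambda_{r-1}-E_r)/2 .
\end{equation}
As $C_n\to\infty$, it follows that $\Prob(\Omega_n\cap\{R\le r\})\to0$ for each fixed $r$, and hence also for some $r=r_n\to\infty$. Moreover, with probability tending to one, $E_r\le r$ for all $r>r_n$. By \eqref{eq:step} and the minimality of $R$, on $\Omega_n$ and outside an event of vanishing probability,
\[
R>r_n\qquad\text{and}\qquad\tfrac12\{(R-1)^{3/2}-R\}\le\lambda_R\le R^{3/2}.
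\]
There $K_n/\lambda_R\to1$, by point 1 of Proposition~\ref{prop:clt}. Since $K_n/n\to0$, after discarding another event of vanishing probability we have $\lambda_R\le\eta_nn$ for some constants $\eta_n\to0$.

Point 2 of Proposition~\ref{prop:clt} now applies uniformly. The conditional law of $K_n$ is at vanishing Kolmogorov distance from $\calN(\lambda,\max\{V,\lambda\})$, where $\lambda=\lambda_R$. With $Z$ an independent standard normal variable, take
\[
\Lambda=\big(\lambda+Z\sqrt{(V-\lambda)_+}\,\big)_+ .
\]
Since $V=o(\lambda^2)$, we have $\Lambda/\lambda\to1$ in probability. Hence $\Lambda/n\to0$, and $(\Poi(\Lambda)-\Lambda)/\sqrt\lambda$ is asymptotically standard normal and independent of $Z$. So the conditional law of $1+\Poi(\Lambda)$ is close to the same normal law. Averaging over $\rho$ and the revealed jumps ends the proof.
\end{proof}

\section{Normalized Bessel random measures: an application}
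\label{sec:bessel}

The normalized Bessel random measure with parameters $\omega\ge1$ and $\kappa>0$ has $\ell(s)=\kappa\e^{-\omega s}I_0(s)$, where $I_0$ is the modified Bessel function. Its partition law tends to that of the Dirichlet process as $\omega\to\infty$. Lacking a tractable expression for the law of $K_n$, \citet[Section 6]{ABG15} studied it by Monte Carlo. Two of their findings hold for all sample sizes and parameters.

\begin{proposition}
\label{prop:bessel}
Under the normalized Bessel random measure:
\begin{enumerate}
\item $K_n$ is larger in convex order than under the Dirichlet process with the same mean, and its variance is strictly larger if $n\ge3$;
\item for fixed $\kappa$, $K_n$ is stochastically non-decreasing in $\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\ell(s)=(\kappa/\pi)\int_0^\pi\e^{-(\omega-\cos t)s}dt$ is log-convex and is not exponential. Point 1 follows from Theorem~\ref{th:cx}.

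For point 2, let $\psi$ and $g_j$ refer to $\omega=1$. By \eqref{eq:joint}, for general $\omega$ the joint density of $U_n+\omega-1$ and the partition is proportional to
\[
(v-\omega+1)^{n-1}\,\uno(v>\omega-1)\,\e^{-\psi(v)}\prod_jg_{n_j}(v).
\]
The law of $U_n+\omega-1$ increases with $\omega$ in likelihood ratio order. Given its value $v$, the law of $K_n$ does not depend on $\omega$, and is stochastically non-decreasing in $v$ by Proposition~\ref{prop:fkg}.
\end{proof}

The proof of point 2 applies to the exponential tilts of any log-convex intensity, and in particular to the NGG family.

\section{Discussion}
\label{sec:last}

We have described what the choice of a L\'evy intensity can do to the prior on the number of clusters. Within the log-convex class it can only add dispersion to the Dirichlet process. Within the monotone class, a prior on the Dirichlet mass has asymptotically the same effect. With arbitrary intensities the standard deviation can be reduced by about one third at most. A sharper opinion on $K_n$ calls for a model without Poisson jumps, such as a finite mixture with a concentrated prior on the number of components.

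These statements concern the law of $K_n$ only. Two priors that agree on it may distribute cluster sizes very differently, and so lead to different posteriors in a mixture model. For monotone intensities, Theorem~\ref{th:emul} suggests choosing $\rho$ by looking at those sizes.

Some questions remain open. Theorem~\ref{th:cx} does not order two non-Dirichlet priors with the same mean, such as NGG processes with different values of $\sigma$. Theorems~\ref{th:conv} and~\ref{th:emul} come without rates, and they exclude the regime where $K_n$ is of order $n$.

\newpage
\begin{center}\textbf{APPENDIX: DETAILS ON THE ROLE OF LOG-CONVEXITY}\end{center}

We give a monotone NormCRM for which \eqref{eq:cx} fails at $n=3$. Take $\ell(s)=b\,\uno(s<1)$ and let $b\to\infty$. By \eqref{eq:joint} with $u=v/b$,
\[
\Prob(K_j=1)=b^{1-j}\int_0^\infty\frac{v^{j-1}}{\Gamma(j)}\,\e^{-\psi(v/b)}\,\frac{g_j(v/b)}b\,dv\ \sim\ \frac{b^{1-j}}j,\qquad j=2,3 .
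\]
Here we used $\psi(v/b)\to v$ and $g_j(v/b)/b\uparrow1/j$. Dominated convergence applies because $\psi(u)\ge b\log(1+u)$, so that $\e^{-\psi(v/b)}\le(1+v/4)^{-4}$ for $b\ge4$.

Consequently $3-\E(K_3)=3\Prob(K_2=1)-\Prob(K_3=1)\sim3/(2b)$. The Dirichlet process with the same mean has $\kappa\sim2b$, and thus
\[
\Prob(D_{3,\kappa}=1)\sim\frac1{2b^2},\qquad\text{whereas}\qquad\Prob(K_3=1)\sim\frac1{3b^2}.
\]
Any variable $K$ with values in $\{1,2,3\}$ satisfies $\E\{(3-K)^2\}=\E(3-K)+2\Prob(K=1)$. Hence $\Var(K_3)<\Var(D_{3,\kappa})$ for large $b$.

\begin{thebibliography}{99}

\bibitem[Argiento et~al.(2015)]{ABG15}
Argiento, R., Bianchini, I. and Guglielmi, A. (2015). A priori truncation method for posterior sampling from homogeneous normalized completely random measure mixture models. arXiv:1507.04528.

\bibitem[Arratia et~al.(2003)]{ABT03}
Arratia, R., Barbour, A.~D. and Tavar\'e, S. (2003). \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}. European Mathematical Society.

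\bibitem[Barbour and Hall(1984)]{BH84}
Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.

\bibitem[Barrios et~al.(2013)]{Barrios13}
Barrios, E., Lijoi, A., Nieto-Barajas, L.~E. and Pr\"unster, I. (2013). Modeling with normalized random measure mixture models. \emph{Statist. Sci.} 28, 313--334.

\bibitem[Bondesson(1992)]{Bondesson92}
Bondesson, L. (1992). \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer.

\bibitem[Burton and Waymire(1986)]{BW86}
Burton, R.~M. and Waymire, E. (1986). A sufficient condition for association of a renewal process. \emph{Ann. Probab.} 14, 1272--1276.

\bibitem[De~Blasi et~al.(2015)]{DeBlasi15}
De~Blasi, P., Favaro, S., Lijoi, A., Mena, R.~H., Pr\"unster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 37, 212--229.

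\bibitem[Denuit et~al.(2001)]{DDR01}
Denuit, M., Dhaene, J. and Ribas, C. (2001). Does positive dependence between individual risks increase stop-loss premiums? \emph{Insurance Math. Econom.} 28, 305--308.

\bibitem[Escobar and West(1995)]{EW95}
Escobar, M.~D. and West, M. (1995). Bayesian density estimation and inference using mixtures. \emph{J. Amer. Statist. Assoc.} 90, 577--588.

\bibitem[Favaro and Teh(2013)]{FavaroTeh13}
Favaro, S. and Teh, Y.~W. (2013). MCMC for normalized random measure mixture models. \emph{Statist. Sci.} 28, 335--359.

\bibitem[Fortuin et~al.(1971)]{FKG71}
Fortuin, C.~M., Kasteleyn, P.~W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22, 89--103.

\bibitem[H\'ajek(1970)]{Hajek70}
H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

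\bibitem[Hoeffding(1956)]{Hoeffding56}
Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.

\bibitem[James et~al.(2009)]{JLP09}
James, L.~F., Lijoi, A. and Pr\"unster, I. (2009). Posterior analysis for normalized random measures with independent increments. \emph{Scand. J. Statist.} 36, 76--97.

\bibitem[Karlin(1967)]{Karlin67}
Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17, 373--401.

\bibitem[Lee(2026)]{Lee26}
Lee, J. (2026). Design-conditional prior elicitation for Dirichlet process mixtures: a unified framework for cluster counts and weight control. arXiv:2602.06301.

\bibitem[Lijoi et~al.(2005)]{LMP05}
Lijoi, A., Mena, R.~H. and Pr\"unster, I. (2005). Hierarchical mixture modeling with normalized inverse-Gaussian priors. \emph{J. Amer. Statist. Assoc.} 100, 1278--1291.

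\bibitem[Lijoi et~al.(2007)]{LMP07}
Lijoi, A., Mena, R.~H. and Pr\"unster, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. \emph{J. R. Stat. Soc. Ser. B} 69, 715--740.

\bibitem[Lo(1984)]{Lo84}
Lo, A.~Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Ann. Statist.} 12, 351--357.

\bibitem[Nacu(2006)]{Nacu06}
Nacu, \c{S}. (2006). Increments of random partitions. \emph{Combin. Probab. Comput.} 15, 589--595.

\bibitem[Pitman(2006)]{Pitman06}
Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

\bibitem[Regazzini et~al.(2003)]{RLP03}
Regazzini, E., Lijoi, A. and Pr\"unster, I. (2003). Distributional results for means of normalized random measures with independent increments. \emph{Ann. Statist.} 31, 560--585.

\bibitem[Shaked(1980)]{Shaked80}
Shaked, M. (1980). On mixtures from exponential families. \emph{J. R. Stat. Soc. Ser. B} 42, 192--198.

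\bibitem[Wang(2026)]{Wang26}
Wang, Y. (2026). On central limit theorems for Ewens--Pitman model. arXiv:2603.16431.

\bibitem[Zito et~al.(2023)]{Zito23}
Zito, A., Rigon, T. and Dunson, D.~B. (2023). Bayesian nonparametric modeling of latent partitions via Stirling-gamma priors. arXiv:2306.02360.

\end{thebibliography}

\end{document}
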